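\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sp}{\mathbb S}
\newcommand{\F}{\mathscr F}
\newcommand{\Lg}{\mathscr L}
\newcommand{\M}{\mathscr M}
\newcommand{\LL}{\Lambda}
\newcommand{\vv}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\x}{\mathbf x}
\newcommand{\X}{\mathbf X}
\newcommand{\B}{\mathbf B}

\title{\bf A Converse to the Averaging Criterion for Almost Sure Stability of Regime-Switching Diffusions}
\author{Claude}
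\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The averaging criterion deduces almost sure stability from one Lyapunov function whose growth rates in the different regimes have negative mean under the stationary distribution $\mu$. In this paper, we prove converse theorems for finitely many regimes and time-homogeneous, globally Lipschitz coefficients vanishing at the origin, where the Lyapunov function need not be smooth. An irreducible linear system is almost surely exponentially stable (i) under every adapted switching with long-run frequencies $\mu$ if and only if it satisfies the criterion; (ii) under every such switching that is independent of the noise if and only if the criterion holds for finitely many copies of the system, driven by independent Brownian motions and a common switching. The number of copies cannot be bounded, even for two regimes in the plane. Reducible linear systems are tested block by block. For nonlinear systems we obtain a global converse under a stability hypothesis that is uniform over Markov environments, and a local characterization, without uniformity, for coefficients that are $C^{1,\alpha}$ near the origin. In the linear case the test reduces to a hierarchy of linear matrix inequalities.
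\end{abstract}

\section{Introduction}

A regime-switching diffusion solves a stochastic differential equation (SDE) whose coefficients are selected by a second process $\LL_t$. In the classical model, $\LL_t$ is a Markov chain independent of the Brownian motion. The stability theory of such equations is presented in the monographs \cite{MY06,YZ}, which build on \cite{Kh12}. One of its basic tools is the \emph{averaging criterion}. Suppose that a single Lyapunov function $V$ satisfies $\Lg^{(i)}V\le\beta_iV$ for the generator $\Lg^{(i)}$ of each regime, and that $\sum_i\mu_i\beta_i<0$ for the stationary distribution $\mu$. Then the sample paths tend to zero, although some regimes may be unstable. Hu, Bao and Yuan \cite[Theorem 3.1]{HBY} prove this with a Perron--Frobenius lemma from \cite{BGM}, and they base a feedback design on it. For related criteria, see \cite{NY,SX}.

The criterion uses only the proportion of time spent in each regime. It therefore gives stability for \emph{all} switchings with these proportions, whatever the order of the regimes and the laws of the holding times. Is it also necessary for this property? To our knowledge, the existing converse theorems do not address the question. They concern either a fixed Markov chain (see e.g.\ \cite{KZY}, and \cite{DJ} in discrete time), or deterministic systems under arbitrary switching \cite{DM,MG,MP} or under an average dwell time \cite{DT}.

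The answer depends on whether the switching may react to the noise. For linear systems we show that the criterion, applied to each irreducible block, is exact for adapted switching. For independent switching, which is the setting of \cite{HBY}, the literal converse is false. However, \emph{the same criterion becomes exact when it is applied to sufficiently many copies of the system that share the switching and have independent noises}. The reason is that a switching can exploit the fluctuations of one Brownian motion, but not those of many at once.

The paper is arranged as follows. Section \ref{sec2} fixes the setting. In Section \ref{sec3} we treat globally Lipschitz nonlinear systems, and identify the best rate given by the criterion with the worst growth rate, taken uniformly over Markov environments (see Theorem \ref{T1}). Example \ref{Ex1} shows that arbitrarily many copies may be needed. It also shows that the classical converse theorem on common Lyapunov functions fails for diffusions, and Corollary \ref{C1} gives a replacement. In Section \ref{sec4} we remove the uniformity for linear systems, with no nondegeneracy assumption on the noise (see Theorem \ref{T3}, our main result). Section \ref{sec5} transfers this to local stability of nonlinear systems with $C^{1,\alpha}$ coefficients. Section \ref{sec6} gives a hierarchy of linear matrix inequalities (LMIs) that is necessary and sufficient for a given linear feedback to stabilize a linear system under all independent switchings with frequencies $\mu$.

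Several ideas are borrowed. The smoothing in Lemma \ref{L-V} is a multiplicative form of Krylov's shaking of the coefficients \cite{Kr}. Lemma \ref{L-K} is a limit of mean-field type, in the spirit of \cite{La}, although the proof here is direct. For products of finitely many matrices, convex duality for growth rates and the gluing of products by irreducibility are known from multifractal analysis \cite{F09,FH}, and the noise-free case of Theorem \ref{T3} is close to that work.

\section{Problem Setup}\label{sec2}

Let $|\cdot|$ be the Euclidean norm and $\|\cdot\|$ the operator norm. Fix $\Sp=\{1,\dots,N\}$ with $N<\infty$, and a probability vector $\mu$ with all $\mu_i>0$. We consider the SDE on $\R^n$
\begin{equation}\label{eq1}
\dd X_t=b(X_t,\LL_t)\dd t+\sigma(X_t,\LL_t)\dd W_t,\qquad X_0=x,
\end{equation}
where $W$ is an $m$-dimensional $\F_t$-Brownian motion. Throughout the paper, we assume that
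\begin{enumerate}
\item[({\bf H1})] $b(\cdot,i)$ and $\sigma(\cdot,i)$ vanish at the origin and are globally Lipschitz, with a constant $L$.
\end{enumerate}

An \emph{adapted switching} is any progressively measurable $\Sp$-valued process $\LL$. The filtered probability space is part of its choice. It is \emph{independent} if it is independent of $W$. In that case we may take the whole path of $\LL$ to be $\F_0$-measurable and condition on it. A \emph{signal} is a deterministic switching with finitely many jumps on bounded intervals. Set
\[
O_t=(O_t^1,\dots,O_t^N),\qquad O_t^i:=\int_0^t{\bf 1}_{\{\LL_r=i\}}\dd r .
\]
We say that $\LL$ \emph{has frequencies} $\mu$ if $O_t/t\to\mu$ a.s.

A \emph{Markov environment} is an irreducible finite Markov chain $Y$, independent of $W$, together with a map $\phi$ from its state space to $\Sp$. It defines the switching $\LL=\phi(Y)$. We write $Y\in\M(\mu)$ if its stationary distribution $\pi$ satisfies $\pi(\phi^{-1}(i))=\mu_i$ for all $i$. The chain may have more than $N$ states. We claim no converse for the smaller class of chains on $\Sp$ itself; see \cite{CMMS} for the gap between these and general signals.

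\begin{defn}
Equation \eqref{eq1} is \emph{almost surely exponentially stable} under $\LL$ if, for every $x$, we have $\limsup_{t\to\infty}t^{-1}\log|X_t|<0$ a.s.
\end{defn}

For $K\ge1$, let $\X=(X^1,\dots,X^K)$ consist of $K$ solutions of \eqref{eq1} with the same switching and with independent Brownian motions $W^1,\dots,W^K$. In regime $i$ its generator is
\[
\Lg^{(i)}_K:=\sum_{k=1}^K\Big\{\langle b(x_k,i),\nabla_k\rangle+\tfrac12\operatorname{trace}\big(\sigma\sigma^T(x_k,i)\nabla_k^2\big)\Big\}.
\]
On $D_K:=(\R^n\setminus\{0\})^K$ put $\ell(\x):=K^{-1}\sum_k\log|x_k|$. For $\beta\in\R^N$, consider the following condition.
\begin{enumerate}
\item[({\bf H2}$_K$)] There exist $p>0$, $c\ge1$ and $V\in C^2(D_K)$ such that
\[
c^{-1}\e^{p\ell}\le V\le c\,\e^{p\ell},\qquad \Lg_K^{(i)}V\le p\beta_iV,\quad i\in\Sp .
\]
\end{enumerate}
For $K=1$ this is the Lyapunov inequality of \cite{HBY}, for a function comparable to $|x|^p$ that need not be smooth at the origin. The factor $p$ only normalizes the rates. The \emph{averaging condition} is
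\begin{equation}\label{avg}
\mu\cdot\beta=\sum_{i=1}^N\mu_i\beta_i<0 .
\end{equation}
Define
\[
\gamma_K:=\inf\{\mu\cdot\beta:\ \beta\text{ satisfies ({\bf H2}$_K$)}\},\qquad \gamma:=\inf_K\gamma_K .
\]

We record some standard estimates. They hold as well for progressively measurable random coefficients satisfying ({\bf H1}), and conditionally on $\F_0$. The constants do not depend on the switching or on the initial value.

\begin{lem}\label{L-0}
Let $x\ne0$.
\begin{enumerate}
\item[(i)] $X$ never vanishes, and $\log|X_t|$ is an It\^o process whose drift and diffusion coefficients are bounded by a constant $c_0$. Hence $\E\sup_{t\le T}|X_t|^r\le C_{T,r}|x|^r$ for all $r\in\R$, and the oscillation of $\log|X_t|$ on $[j,j+1]$ is $o(j)$ a.s.
\item[(ii)] Let $X'$ solve a second such equation, with the same $W$, a switching $\LL'$, an initial value with $|x'-x|\le|x|/2$, and coefficients that differ from the first ones by at most $\delta|y|$ at each point $y$. Then, for $t\le T$,
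\[
\E\big|\log|X_t|-\log|X_t'|\big|\le C_T\Delta,\qquad
\Delta:=\frac{|x-x'|}{|x|}+\delta+\Big(\E\int_0^T{\bf 1}_{\{\LL_r\ne\LL'_r\}}\dd r\Big)^{1/4}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For (i), apply It\^o's formula up to the exit times of compact subsets of $D_1$. For (ii), Gronwall's inequality gives $\E|X_t-X_t'|^2\le C_T\Delta^2|x|^2$. Now use $|\log|y|-\log|y'||\le|y-y'|(|y|^{-1}+|y'|^{-1})$, the Cauchy--Schwarz inequality and (i).
\end{proof}

The next lemma is the sufficiency of the criterion.

\begin{lem}\label{L-S}
Let $\beta$ satisfy {\rm({\bf H2}$_K$)} and set $q=p/K$. For every independent switching, and for every adapted switching if $K=1$,
\begin{equation}\label{mom}
\E\big[|X_t|^q\e^{-q\beta\cdot O_t}\big]\le c^2|x|^q,\qquad
\E\log\frac{|X_t|}{|x|}\le \frac{2\log c}{q}+\beta\cdot\E O_t .
\end{equation}
Moreover, $\limsup_{t\to\infty}t^{-1}(\log|X_t|-\beta\cdot O_t)\le0$ a.s.
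\end{lem}

\begin{proof}
For any adapted switching, $V(\X_t)\e^{-p\beta\cdot O_t}$ is a nonnegative local supermartingale, and so a supermartingale. This gives the first inequality if $K=1$. For general $K$, let the switching be deterministic and start all copies at $x$. They are then independent and identically distributed, so
\[
(\E|X_t|^q)^K=\E\,\e^{p\ell(\X_t)}\le c^2|x|^p\e^{p\beta\cdot O_t}.
\]
For independent switching, condition on $\LL$. The second inequality follows from Jensen's inequality. The last assertion follows from the Borel--Cantelli lemma at integer times and Lemma \ref{L-0}(i).
\end{proof}

\section{Converse of the Averaging Criterion}\label{sec3}

The worst mean logarithmic growth over Markov environments is
\[
G_t:=\sup_{Y\in\M(\mu)}\ \sum_y\pi_y\,\sup_{x\ne0}\E_{x,y}\log\frac{|X_t|}{|x|},
\]
where $\E_{x,y}$ refers to $X_0=x$, $Y_0=y$. Its adapted counterpart is
\[
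\widehat G_t:=\sup\E\log\frac{|X_t|}{|X_0|},
\]
where the supremum is over all $\F_0$-measurable $X_0\ne0$ and all adapted switchings with $\E O_t=t\mu$. The main results of this section are as follows.

\begin{thm}\label{T1}
Let {\rm({\bf H1})} hold. Then
\begin{equation}\label{dual}
\gamma=\lim_{K\to\infty}\gamma_K=\inf_{t>0}\frac{G_t}{t}=\lim_{t\to\infty}\frac{G_t}t ,
\end{equation}
and the following are equivalent:
\begin{enumerate}
\item[(a)] {\rm({\bf H2}$_K$)} and \eqref{avg} hold for some $K$ and $\beta$;
\item[(b)] there are $C,\vv>0$ such that $G_t\le C-\vv t$ for all $t$;
\item[(c)] $G_t<0$ for some $t$.
\end{enumerate}
In this case \eqref{eq1} is almost surely exponentially stable under every independent switching with frequencies $\mu$.
\end{thm}

\begin{thm}\label{T2}
Let {\rm({\bf H1})} hold. Then $\gamma_1=\inf_{t>0}\widehat G_t/t=\lim_{t\to\infty}\widehat G_t/t$.
\end{thm}

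Before the proofs, we establish two lemmas. For a signal $s$ on an interval of length $T$, let $O(s)$ be its vector of occupation times, and let
\[
F(s):=\sup_{x\ne0}\E\log(|X_T|/|x|),
\]
where $X$ is driven by $s$. Then $|F(s)|\le c_0T$. By the Markov property, $F$ is subadditive under concatenation. Set
\[
a_T(\beta):=\sup_s\{F(s)-\beta\cdot O(s)\},\qquad
a_T^K(\beta):=\sup_{\x,\LL}\E\big[\ell(\X_T)-\ell(\x)-\beta\cdot O_T\big].
\]
The first supremum is over signals of length $T$. The second is over $\x\in D_K$ and all adapted switchings of the system of $K$ copies.

\begin{lem}\label{L-V}
If $a_T^K(\beta)<0$ for some $T$, then $\beta$ satisfies {\rm({\bf H2}$_K$)} with $V=\e^{pU}$, where $U$ is smooth and $\sup\Lg_K^{(i)}U<\beta_i$ for each $i$. If the coefficients are linear, then $U-\ell$ depends only on the unit vectors $x_k/|x_k|$.
\end{lem}

\begin{proof}
For $0<\delta\le1/2$, let $\mathcal G$ be the set of tuples of matrices $g=(g_1,\dots,g_K)$ with $\|g_k-I\|\le\delta$. Introduce new regimes $(i,g)\in\Sp\times\mathcal G$, in which the $k$th copy has the coefficients
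\[
g_kb(g_k^{-1}y,i),\qquad g_k\sigma(g_k^{-1}y,i).
\]
These satisfy ({\bf H1}) with the constant $3L$, and differ from the original ones by at most $4L\delta|y|$. A \emph{control} is a progressively measurable process in $\Sp\times\mathcal G$, and $O_t$ refers to its first component. Write $\beta_i'=\beta_i-\vv$. By Lemma \ref{L-0}(ii), we can fix $\vv,\delta>0$ so small that
\begin{equation}\label{step}
\E\big[\ell(\X_T)-\ell(\X_0)-\beta'\cdot O_T\big]\le0
\end{equation}
for all controls and all deterministic initial values. By conditioning, \eqref{step} extends to countably valued $\F_0$-measurable initial values. By Lemma \ref{L-0}(ii), it extends to all $\F_0$-measurable ones.

Let $v_t(\x)$ be the supremum of $\E[\ell(\X_t)-\beta'\cdot O_t]$ over controls, with $\X_0=\x$. By Lemma \ref{L-0}, $v_t-\ell$ is bounded and jointly continuous for $t\le 2T$. Applying \eqref{step} on $[t,t+T]$ gives
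\begin{equation}\label{v1}
v_{t+T}\le v_t .
\end{equation}
Let $P_h^{i,g}$ be the semigroup of regime $(i,g)$. We claim that
\begin{equation}\label{v2}
P_h^{i,g}v_t-\beta_i'h\le v_{t+h}.
\end{equation}
Indeed, given $\eta>0$, Lemma \ref{L-0}(ii) provides a countable Borel partition of $D_K$ such that, on each cell, one control is $\eta$-optimal for $v_t$. Take the product of the corresponding probability spaces and of one carrying a Brownian motion on $[0,h]$. Use $(i,g)$ until time $h$, and continue with the control and the noise attached to the cell containing $\X_h$. This is a control, and it proves \eqref{v2} up to $\eta$.

Set $u:=T^{-1}\int_0^Tv_t\,\dd t$. By \eqref{v1} and \eqref{v2}, for $h\le T$,
\[
P_h^{i,g}u-\beta_i'h\le\frac1T\int_h^{T+h}v_t\,\dd t\le u .
\]
If $\X$ evolves in the original regime $i$, then $g\X=(g_kX^k)_k$ evolves in regime $(i,g)$. Hence $\E u(g\X_h)\le u(g\x)+\beta_i'h$. Choose a smooth probability density $\rho$ with respect to Haar measure on $GL_n(\R)^K$, supported in $\mathcal G$, and put
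\[
U(\x):=\int u(g\x)\rho(g)\dd g .
\]
Then $U-\ell$ is bounded and, in regime $i$,
\begin{equation}\label{v3}
\E U(\X_h)\le U(\x)+\beta_i'h .
\end{equation}

For $f$ near the identity of the group,
\[
U(f\x)-\ell(\x)=\int\{u(g\x)-\ell(\x)\}\rho(gf^{-1})\dd g .
\]
This is smooth in $f$, with derivatives bounded uniformly in $\x$. Taking $f_k=I+y_kx_k^T/|x_k|^2$, so that $f_kx_k=x_k+y_k$, we see that $U$ is smooth and that
\[
|x_k|\,|\nabla_kU|+|x_k|^2\|\nabla^2_kU\|\le C.
\]
Thus $\Lg_K^{(i)}U$ and $\sigma^T(x_k,i)\nabla_kU$ are bounded and continuous. Letting $h\to0$ in \eqref{v3} gives $\Lg_K^{(i)}U\le\beta_i-\vv$. Finally, for small $p>0$,
\begin{equation}\label{exp}
\Lg_K^{(i)}\e^{pU}=p\,\e^{pU}\Big\{\Lg_K^{(i)}U+\frac p2\sum_k|\sigma^T(x_k,i)\nabla_kU|^2\Big\}\le p\beta_i\e^{pU}.
\end{equation}
In the linear case, $v_t-\ell$ is invariant under a scaling of each $x_k$, and so is $U-\ell$.
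\end{proof}

The second lemma says that reacting to the noise gains nothing in the limit of many copies.

\begin{lem}\label{L-K}
For all $T$ and $\beta$, we have $\limsup_{K\to\infty}a_T^K(\beta)\le a_T(\beta)$.
\end{lem}

\begin{proof}
Knight's theorem \cite[Chapter V, \S1]{RY} states that finitely many pairwise orthogonal continuous local martingales, vanishing at zero, are time changes of independent Brownian motions by their brackets, possibly on an enlarged space. The components of $\int{\bf 1}_{\{\LL=i\}}\dd W^k$, for all $i$ and $k$, are pairwise orthogonal. Hence
\begin{equation}\label{knight}
\int_0^t{\bf 1}_{\{\LL_r=i\}}\dd W_r^k=B^{k,i}(O^i_t),
\end{equation}
where the $\B^k=(B^{k,1},\dots,B^{k,N})$ are independent standard $Nm$-dimensional Brownian motions. They need not be independent of $\LL$.

For an integer $J$ and $\eta>0$, let $\theta(\LL)$ be the array
\[
\theta_{ij}=\eta\big\lfloor O^i_{jT/J}/\eta\big\rfloor,\qquad i\in\Sp,\ 0\le j\le J.
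\]
Its possible values form a finite set $\Theta$. Each of them is attained by a signal, since the regimes can be rearranged within each grid interval.

Fix $\vv>0$. We claim that one can choose $J$, $\eta$, a constant $R$ and a measurable function $\Xi$, with $\eta\sum_i|\beta_i|\le\vv$ and $|\Xi|\le R$, such that
\begin{equation}\label{claim}
\E\Big|\log\frac{|X_T^k|}{|x_k|}-\Xi\big(x_k,\theta(\LL),\B^k\big)\Big|\le\vv
\end{equation}
for all $K$, $k$, $\x$ and all adapted switchings. This is proved in the Appendix.

Applying \eqref{claim} to signals, we find, for each fixed $\theta\in\Theta$ and $x\ne0$,
\[
\E\,\Xi(x,\theta,\B^k)-\sum_i\beta_i\theta_{iJ}\le a_T(\beta)+2\vv .
\]
For fixed $\theta$, the variables $\Xi(x_k,\theta,\B^k)$ are independent, so their average has variance at most $R^2/K$. Consequently, for every adapted switching,
\begin{align*}
\E\big[\ell(\X_T)-\ell(\x)-\beta\cdot O_T\big]
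&\le2\vv+\E\max_{\theta\in\Theta}\Big\{\frac1K\sum_k\Xi(x_k,\theta,\B^k)-\sum_i\beta_i\theta_{iJ}\Big\}\\
&\le a_T(\beta)+4\vv+R\sqrt{|\Theta|/K}.
\end{align*}
Let $K\to\infty$ and then $\vv\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
If $\beta$ satisfies ({\bf H2}$_K$), then averaging \eqref{mom} over $\pi$ gives $G_t\le C+t\,\mu\cdot\beta$. Thus (a) implies (b), and
\begin{equation}\label{s1}
\limsup_{t\to\infty}G_t/t\le\gamma .
\end{equation}

For a probability vector $\nu$, let $f_T(\nu)$ be the supremum of $T^{-1}\sum_jw_jF(s_j)$ over finite families of signals of length $T$ and weights such that
\begin{equation}\label{mix}
w_j>0,\qquad\sum_jw_j=1,\qquad\sum_jw_jO(s_j)=T\nu .
\end{equation}
The function $f_T$ is bounded and concave on the simplex, and $\mu$ is a relative interior point. Hence there is $\beta$ with $f_T(\nu)\le\beta\cdot\nu$ for all $\nu$ and with equality at $\mu$. In particular $a_T(\beta)\le0$. By Lemmas \ref{L-K} and \ref{L-V}, for every $\vv>0$ the vector $(\beta_i+\vv)_i$ satisfies ({\bf H2}$_K$) for all large $K$. Therefore
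\begin{equation}\label{s2}
\gamma\le\limsup_{K\to\infty}\gamma_K\le f_T(\mu),\qquad T>0 .
\end{equation}

Next, take a family satisfying \eqref{mix} with $\nu=\mu$. We turn it into a Markov environment $Y^M$, where $M\ge2$. Cut every interval of constancy of every $s_j$ into $M$ equal cells. The cells are the states, and $\phi$ gives the value of the signal on the cell. A cell of length $d$ is left at rate $1/d$ for the next cell of the same signal. From a last cell, the chain moves to the first cell of $s_j$ with probability $w_j$. A cell of $s_j$ of length $d$ then has stationary probability $w_jd/T$, so $Y^M\in\M(\mu)$.

Let $t<T$ and $0\le r<T-t$. Start $Y^M$ in the cell of $s_j$ that contains $r$. By the law of large numbers, the expected time in $[0,t]$ during which $\phi(Y^M)$ differs from $s_j(r+\cdot)$ tends to zero as $M\to\infty$. Lemma \ref{L-0} and bounded convergence give
\[
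G_t\ge\frac1T\sum_jw_j\int_0^{T-t}F\big(s_j|_{[r,r+t]}\big)\dd r-\frac{c_0t^2}T .
\]
On the other hand, cut $[0,T]$ at $r,r+t,r+2t,\dots$, use subadditivity, and average over $r\in[0,t)$. This yields
\[
F(s_j)\le2c_0t+\frac1t\int_0^{T-t}F\big(s_j|_{[r,r+t]}\big)\dd r .
\]
Combining the two inequalities, we get $f_T(\mu)\le G_t/t+3c_0t/T$. Letting $T\to\infty$ in \eqref{s2} shows that $\limsup_K\gamma_K\le G_t/t$ for every $t$. Together with \eqref{s1}, this proves \eqref{dual}.

Clearly (b) implies (c), and (c) implies (a) by \eqref{dual}. The last assertion follows from Lemma \ref{L-S}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Lemma \ref{L-S}, applied conditionally on $\F_0$, gives $\limsup_t\widehat G_t/t\le\gamma_1$. Now regard $\widehat G_t/t$ as a function of $\mu$ on the whole simplex. It is bounded, and it is concave because one can randomize at time zero. A supporting vector $\beta$ at $\mu$ satisfies $a_t^1(\beta)\le0$ and $\mu\cdot\beta=\widehat G_t/t$. Applying Lemma \ref{L-V} to $(\beta_i+\vv)_i$ gives $\gamma_1\le\widehat G_t/t$.
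\end{proof}

For switching without any constraint, we obtain the following corollary.

\begin{cor}\label{C1}
Let {\rm({\bf H1})} hold. There exist $q,C,\vv>0$ such that $\E|X_t|^q\le C|x|^q\e^{-\vv t}$ for all $x$, $t$ and all signals if and only if {\rm({\bf H2}$_K$)} holds for some $K$ with all $\beta_i<0$.
\end{cor}

\begin{proof}
Sufficiency follows from \eqref{mom}. Conversely, take $\beta_i=-\vv/(2q)$. Jensen's inequality gives $a_T(\beta)<0$ for large $T$, and Lemmas \ref{L-K} and \ref{L-V} apply.
\end{proof}

If $\sigma=0$, then $a_T^1=a_T$, so one copy always suffices. In the presence of noise, no fixed number does.

\begin{exa}\label{Ex1}
Let $n=N=2$, $m=1$, $\mu=(\frac12,\frac12)$, $a>0$ and $\kappa^2=2/a$. Label the regimes by $v=\pm1$, and consider
\[
\dd X_t=\Big\{v_t\begin{pmatrix}1&0\\0&-1\end{pmatrix}-\Big(a+\frac{\kappa^2}2\Big)I\Big\}X_t\dd t
+\kappa\begin{pmatrix}0&-1\\1&0\end{pmatrix}X_t\dd W_t .
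\]
In polar coordinates,
\[
\dd\log|X_t|=(v_t\cos2\varphi_t-a)\dd t,\qquad \dd\varphi_t=-v_t\sin2\varphi_t\,\dd t+\kappa\,\dd W_t .
\]
For a signal, $y(t)=\E\cos2\varphi_t$ satisfies $|y'+2\kappa^2y|\le2$, so $|y(t)|\le\e^{-2\kappa^2t}+a/2$. Hence $F(s)\le a/4-aT/2$ for every signal of length $T$. By Lemmas \ref{L-K} and \ref{L-V}, ({\bf H2}$_K$) holds with $\beta_i=-a/4$ for large $K$. The system is therefore almost surely exponentially stable under \emph{every} independent switching.

Now take $K$ copies, put $S=\sum_k\cos2\varphi^k$, and let $v_t=1$ if $S_t\ge0$ and $v_t=-1$ otherwise. Such a switching exists by Girsanov's theorem. The angles form a nondegenerate diffusion on the torus with drift $\frac12\nabla|S|$ almost everywhere. It is ergodic, and its invariant law $\varpi$ has density proportional to $\exp(|S|/\kappa^2)$. A shift of all angles by $\pi/2$ changes the sign of $S$, so the switching has frequencies $\mu$.

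Under the uniform law, $\E S^2=K/2$ and $\E S^4\le3(K/2)^2$, so $\E|S|\ge\sqrt{K/6}$ by H\"older's inequality. A density that increases with $|S|$ can only increase this mean. Thus
\[
\lim_{t\to\infty}\frac{\ell(\X_t)}t=\frac1K\int|S|\,\dd\varpi-a\ge\frac1{\sqrt{6K}}-a\quad\text{a.s.}
\]
The supermartingale in the proof of Lemma \ref{L-S} is a.s.\ bounded, so $\gamma_K\ge(6K)^{-1/2}-a$. Hence the averaging condition requires $K>1/(6a^2)$.

If $a<1/\sqrt6$, the switching for $K=1$ gives $|X_t|\to\infty$. The same supermartingale argument then excludes \emph{every} nonnegative, radially unbounded $V$ with $\Lg_1^{(i)}V\le\beta_iV$ and \eqref{avg}. So \cite[Theorem 3.1]{HBY} does not apply to this system, and the system has no common Lyapunov function of this kind.
\end{exa}

\section{Converse of the Averaging Criterion: Linear Case}\label{sec4}

Condition (b) of Theorem \ref{T1} is uniform in the environment. For the linear equation
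\begin{equation}\label{lin}
\dd X_t=A_{\LL_t}X_t\dd t+\sum_{l=1}^mC^{(l)}_{\LL_t}X_t\dd W_t^{(l)},
\end{equation}
it is enough to know that each switching separately is stabilizing.

Let $\Phi_{r,t}$ be the propagator from time $r$ to time $t$, and $\Phi_t=\Phi_{0,t}$. Both $\Phi_t$ and $\Phi_t^{-1}$ solve linear equations with bounded coefficients. Hence, by Lemma \ref{L-0}(i), for every switching and stopping time $\tau$ of finite mean,
\begin{equation}\label{cond}
\E\big|\log\|\Phi_\tau^{\pm1}\|\big|\le C(1+\E\tau).
\end{equation}
For $Y\in\M(\mu)$, the Furstenberg--Kesten theorem gives the nonrandom top Lyapunov exponent $\lambda(Y)=\lim_tt^{-1}\log\|\Phi_t\|$.

We call \eqref{lin} \emph{irreducible} if the matrices $A_i,C_i^{(l)}$ have no common invariant subspace other than $\{0\}$ and $\R^n$. In a suitable orthonormal basis, any system \eqref{lin} is block triangular with irreducible diagonal blocks. We call these its \emph{blocks}. Each is again a system of the form \eqref{lin}, and we write $\gamma^{[a]}$ and $\gamma_1^{[a]}$ for the values of $\gamma$ and $\gamma_1$ of the $a$th block.

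\begin{thm}\label{T3}
For every system \eqref{lin}, the following are equivalent:
\begin{enumerate}
\item[(a)] it is almost surely exponentially stable under every independent switching with frequencies $\mu$;
\item[(b)] $\sup_{Y\in\M(\mu)}\lambda(Y)<0$;
\item[(c)] each block satisfies {\rm({\bf H2}$_K$)} and \eqref{avg} for some $K$ and $\beta$.
\end{enumerate}
Moreover,
\begin{equation}\label{formula}
\sup_{Y\in\M(\mu)}\lambda(Y)=\max_a\gamma^{[a]}.
\end{equation}
The system is almost surely exponentially stable under every adapted switching with frequencies $\mu$ if and only if {\rm(c)} holds with $K=1$.
\end{thm}

\begin{rem}
The vector $\beta$ must be allowed to depend on the block. Take $A_1=\operatorname{diag}(1,-2)$, $A_2=\operatorname{diag}(-2,1)$, no noise and $\mu=(\frac12,\frac12)$. Then (a) holds, but ({\bf H2}$_K$) for the whole system forces $\beta_1,\beta_2\ge1$. This also shows that the uniformity in Theorem \ref{T1} cannot simply be dropped.
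\end{rem}

We need a way to join pieces of a switching without losing growth. The \emph{connector} is the switching that runs $n$ times through $1,\dots,N$, staying at each visit to $i$ for an independent exponential time with mean $\mu_i$. Its mean occupation vector is $n\mu$. Let $\Psi$ be its propagator.

\begin{lem}\label{L-C}
Let \eqref{lin} be irreducible. For every $\vv>0$ there is $C_\vv$ such that, for all invertible matrices $\Gamma$ and unit vectors $v$,
\[
\E\log|\Gamma\Psi v|\ge\log\|\Gamma\|-\vv\log\big(\|\Gamma\|\,\|\Gamma^{-1}\|\big)-C_\vv .
\]
\end{lem}

\begin{proof}
Consider first one regime, with matrices $A,C^{(l)}$, run for an independent exponential time $\tau$. Let $\psi$ be a linear functional on matrices that is nonzero on at least one of $I,A,C^{(1)},\dots,C^{(m)}$. We show that
\begin{equation}\label{nz}
\psi(\Phi_\tau)\ne0\quad\text{a.s.}
\end{equation}
By Brownian scaling, $\Phi_\tau$ has the law of $Z(\sqrt\tau)$, where $Z(z)$ is the propagator over $[0,1]$ for the matrices $z^2A,zC^{(l)}$. An iterated integral of length $j$ over $[0,1]$, with respect to $\dd t$ and the $\dd W^{(l)}$, has $L^2$ norm at most $(j!)^{-1/2}$. So the Picard series of $Z(z)$ defines a.s.\ an entire function of $z$. The first three Taylor coefficients of $\psi(Z(z))$ are
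\[
\psi(I),\qquad\sum_l\psi(C^{(l)})W_1^{(l)},\qquad
\psi(A)+\sum_{l,l'}\psi\big(C^{(l)}C^{(l')}\big)\int_0^1W^{(l')}_t\dd W^{(l)}_t .
\]
An element of the first or second Wiener chaos is either zero or has no atoms. Hence one of these coefficients is a.s.\ nonzero. Then $\psi(Z(z))$ has a.s.\ at most countably many zeros, and \eqref{nz} follows because $\tau$ is independent and has a density.

Let $u,v$ be unit vectors. By irreducibility, the images of $v$ under products of at most $n-1$ coefficient matrices span $\R^n$. Thus $\langle u,M_{nN}\cdots M_1v\rangle\ne0$ for some matrices $M_j$, each of which is either $I$ or a coefficient of the $j$th regime of the connector. Replace the $M_j$ one at a time by the independent factors of $\Psi$, using \eqref{nz} conditionally at each step. We obtain $\langle u,\Psi v\rangle\ne0$ a.s.

It follows that there is $\eta\in(0,1)$ with
\[
\PP(|\langle u,\Psi v\rangle|\le\eta)\le\vv\quad\text{for all unit vectors }u,v.
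\]
Otherwise we could take $\eta_j\to0$ and $(u_j,v_j)\to(u,v)$ violating this bound, and Fatou's lemma would give $\PP(\langle u,\Psi v\rangle=0)\ge\vv$.

Choose $u$ so that $|\Gamma y|\ge\|\Gamma\|\,|\langle u,y\rangle|$ for all $y$. Then $|\Gamma\Psi v|\ge\eta\|\Gamma\|$ outside an event of probability at most $\vv$. On that event, use $|\Gamma\Psi v|\ge\|\Gamma^{-1}\|^{-1}\|\Psi^{-1}\|^{-1}$. The lemma follows with $C_\vv=\log(1/\eta)+\E\log^+\|\Psi^{-1}\|$.
\end{proof}

\begin{lem}\label{L-U}
Suppose that each block satisfies {\rm({\bf H2}$_K$)}, for some $K$, with a vector $\beta^{[a]}$ such that $\mu\cdot\beta^{[a]}\le\bar\gamma$. Let $\LL$ have frequencies $\mu$, and be independent unless $K=1$ for all blocks. Then, for every $\eta>0$, there is an a.s.\ finite random variable $R$ such that
\[
\|\Phi_{j,k}\|\le R\,\e^{\bar\gamma(k-j)+\eta k}\quad\text{for all integers }0\le j\le k.
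\]
\end{lem}

\begin{proof}
Apply \eqref{mom} from time $j$ to the columns of the diagonal block $\Phi^{[a]}_{j,k}$. The probability that
\[
\|\Phi_{j,k}^{[a]}\|>k^{3/q}\exp\big(\beta^{[a]}\cdot(O_k-O_j)\big)
\]
is $O(k^{-3})$, which is summable over $j<k$. Also $\max_{j\le k}|O_k-O_j-(k-j)\mu|=o(k)$ a.s. Hence, a.s.\ and uniformly in $j\le j'\le k$,
\[
\|\Phi^{[a]}_{j,j'}\|\le\e^{\bar\gamma(j'-j)+o(k)},\qquad\|\Phi_{j,j+1}\|\le\e^{o(k)} .
\]
The second bound follows from Lemma \ref{L-0}(i) and the Borel--Cantelli lemma.

Expand a block of the triangular product $\Phi_{k-1,k}\cdots\Phi_{j,j+1}$ according to the steps at which an off-diagonal block is used. There are $O(k^n)$ terms. Each contains fewer than $n$ off-diagonal one-step factors, and at most $n$ diagonal propagators covering the rest of $[j,k]$. So each is at most $\e^{\bar\gamma(k-j)+o(k)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
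By Lemmas \ref{L-U} and \ref{L-0}(i), a switching with frequencies $\mu$ satisfies
\[
\limsup_{t\to\infty}t^{-1}\log\|\Phi_t\|\le\max_a\gamma^{[a]}\quad\text{a.s.}
\]
if it is independent. The same holds with $\gamma_1^{[a]}$ if it is adapted. The propagator is at least as large as each of its diagonal blocks. Hence it remains to prove the following for an irreducible system:
\begin{enumerate}
\item[(1)] $\sup_{Y\in\M(\mu)}\lambda(Y)\ge\gamma$;
\item[(2)] some independent switching with frequencies $\mu$ gives $\limsup_tt^{-1}\log|X_t|\ge\gamma$ a.s.\ for each $x\ne0$;
\item[(3)] some adapted switching with frequencies $\mu$ gives the same with $\gamma_1$.
\end{enumerate}

Let $T\ge1$. By \eqref{s2}, there is a family satisfying \eqref{mix} with $\nu=\mu$ and $\sum_jw_jF(s_j)\ge T\gamma-1$. Choose $j$ with probability $w_j$, and run the chain $Y^M$ from the proof of Theorem \ref{T1} once through the cells of $s_j$. Let $\Gamma$ be the resulting propagator. The duration of this run has mean $T$ and variance at most $T^2/M$. By Lemma \ref{L-0}, we can fix $M$ so large that
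\[
\E\log\|\Gamma\|\ge T\gamma-2 .
\]
A \emph{$T$-cycle} is the connector followed by an independent such run. Its mean occupation vector is $(T+n)\mu$, and the second moment of its duration is $O(T^2)$. By Lemma \ref{L-C} and \eqref{cond}, its propagator $H=\Gamma\Psi$ satisfies
\begin{equation}\label{cycle}
\inf_{|v|=1}\E\log|Hv|\ge T\gamma-o(T),\qquad T\to\infty .
\end{equation}

Repeating independent $T$-cycles for a fixed $T$ defines some $Y\in\M(\mu)$. By \eqref{cycle} and independence,
\[
(T+n)\lambda(Y)=\lim_{k\to\infty}\frac1k\E\log\|H_k\cdots H_1\|\ge T\gamma-o(T).
\]
This proves (1).

For (2), run independent $T$-cycles for $T=1,2,\dots$ in succession, and let $\tau_k$ be the end of the $k$th. Put $t_k=\sum_{T\le k}(T+n)\sim k^2/2$. Since $\sum_kk^2/t_k^2<\infty$, Kolmogorov's strong law gives $O_{\tau_k}/t_k\to\mu$. In particular $\tau_k/t_k\to1$ and $\tau_{k+1}/\tau_k\to1$, so the switching has frequencies $\mu$. Given the earlier cycles, the increment $\log|X_{\tau_k}|-\log|X_{\tau_{k-1}}|$ has mean at least $k\gamma-o(k)$ by \eqref{cycle}, and second moment $O(k^2)$ by Lemma \ref{L-0}(i). The strong law for martingales yields
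\[
\liminf_{k\to\infty}\tau_k^{-1}\log|X_{\tau_k}|\ge\gamma\quad\text{a.s.}
\]

For (3), Theorem \ref{T2} provides an adapted switching on $[0,T]$ with $\E O_T=T\mu$, and an initial value $\zeta$, whose propagator $\Gamma$ satisfies
\[
\E\log\|\Gamma\|\ge\E\log(|\Gamma\zeta|/|\zeta|)\ge T\gamma_1-1 .
\]
Use this switching in place of the run of $Y^M$. Each piece lives on its own probability space, and we concatenate the switchings, Brownian motions and filtrations on the product space. The result is an adapted switching whose pieces are independent. The proof of (2) now applies with $\gamma_1$ in place of $\gamma$.
\end{proof}

\begin{rem}
The switching in (2) is a function of a transient Markov chain with a countable state space. So in (a) it suffices to consider functions of countable Markov chains.
\end{rem}

\section{Converse of the Averaging Criterion: Local Case}\label{sec5}

We return to \eqref{eq1}, and write $\sigma_l$ for the columns of $\sigma$. Suppose that
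\begin{enumerate}
\item[({\bf H3})] there are matrices $A_i,C_i^{(l)}$ and constants $C>0$, $\alpha\in(0,1]$ with
\[
|b(x,i)-A_ix|+\sum_l|\sigma_l(x,i)-C_i^{(l)}x|\le C|x|^{1+\alpha},\qquad x\in\R^n .
\]
\end{enumerate}
Under ({\bf H1}), this holds whenever the coefficients are $C^{1,\alpha}$ near the origin.

\begin{defn}
The origin is \emph{exponentially stable in probability} under $\LL$ if, for every $\vv>0$, there are $R,\omega,r>0$ such that
\[
\PP\big(|X_t|\le R|x|\e^{-\omega t}\text{ for all }t\ge0\big)\ge1-\vv,\qquad|x|\le r.
\]
The constants may depend on $\LL$.
\end{defn}

\begin{thm}\label{T4}
Let {\rm({\bf H1})} and {\rm({\bf H3})} hold. The origin is exponentially stable in probability under every independent switching with frequencies $\mu$ if and only if each block of the linearization \eqref{lin} satisfies {\rm({\bf H2}$_K$)} and \eqref{avg} for some $K$ and $\beta$. The same holds for adapted switchings, with $K=1$.
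\end{thm}

\begin{proof}
By Gronwall's inequality and Lemma \ref{L-0}(i),
\begin{equation}\label{linz}
\E\sup_{t\le T}|X_t-\Phi_tx|^2\le C_T|x|^{2+2\alpha}.
\end{equation}
Suppose that the origin is exponentially stable in probability under $\LL$. Start at $\delta x$, divide by $\delta$, and let $\delta\to0$ and then $T\to\infty$. By \eqref{linz}, with probability at least $1-\vv$ we have $|\Phi_tx|\le R|x|\e^{-\omega t}$ for all $t$. Since $\vv$ is arbitrary, \eqref{lin} is almost surely exponentially stable under $\LL$. Necessity follows from Theorem \ref{T3}.

Conversely, apply Lemma \ref{L-U} with $\bar\gamma=-2\omega<0$ and $\eta=\alpha\omega/2$. Write $X_{j+1}=\Phi_{j,j+1}X_j+\zeta_j$. Use the conditional forms of \eqref{linz} and Lemma \ref{L-0}(i), together with Chebyshev's inequality. We find a constant $R\ge1$, independent of $x$, such that with probability at least $1-\vv$, for all $j\le k$,
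\[
\|\Phi_{j,k}\|\le R\e^{-\omega(k-j)+\eta j},\qquad|\zeta_j|\le R(j+1)|X_j|^{1+\alpha},
\]
and $|X_t|\le R(j+1)|X_j|$ on $[j,j+1]$. On this event, suppose that $|X_j|\le2R|x|\e^{-\omega j}$ for $j<k$. Since $X_k=\Phi_kx+\sum_{j<k}\Phi_{j+1,k}\zeta_j$,
\[
\e^{\omega k}|X_k|\le R|x|+R^2\e^{\omega+\eta}(2R|x|)^{1+\alpha}\sum_{j\ge0}(j+1)\e^{-\alpha\omega j/2}\le2R|x|,
\]
provided that $|x|$ is small. By induction, the bound holds for all $k$. It extends to real $t$ with the rate $\omega/2$ and a larger constant.
\end{proof}

\section{An LMI test for stabilizing feedback}\label{sec6}

Consider the closed-loop system of \cite[Section 6]{HBY}, with feedback gains $F_i$:
\begin{equation}\label{closed}
\dd X_t=(A_{\LL_t}+B_{\LL_t}F_{\LL_t})X_t\dd t+\sum_{l=1}^mC^{(l)}_{\LL_t}X_t\dd W^{(l)}_t .
\end{equation}
The sufficient condition in \cite[Theorem 6.1]{HBY} corresponds to $K=1$ and a quadratic $V$. We give a test that recognizes every gain which stabilizes under all independent switchings with frequencies $\mu$. The gains are fixed here, and we do not claim a convex procedure for finding them.

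Take one block of \eqref{closed}, and let $e=(e_1,\dots,e_K)$ with $e_k=x_k/|x_k|$. For a polynomial $P$, differentiation gives
\[
\Lg^{(i)}_K\big(\ell+P(e)\big)=\mathcal R_i[P](e),
\]
where $\mathcal R_i[P]$ is a polynomial that depends affinely on $P$. Let $z_d(e)$ be the vector of monomials of degree at most $d$. Consider the conditions
\begin{equation}\label{lmi}
\beta_i-\mathcal R_i[P]=z_d^TS_iz_d+\sum_{k=1}^K(1-|e_k|^2)h_{ik},\qquad S_i\succeq0,\qquad\mu\cdot\beta<0,
\end{equation}
for $i\in\Sp$, where the first is an identity between polynomials. The unknowns are $\beta$, the matrices $S_i$, and polynomials $P,h_{ik}$ of degree at most $2d$. All of them, including the rates, enter linearly.

\begin{thm}\label{T5}
System \eqref{closed} is almost surely exponentially stable under every independent switching with frequencies $\mu$ if and only if, for each of its blocks, \eqref{lmi} is feasible for some $K$ and $d$. The same holds for adapted switchings, with $K=1$.
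\end{thm}

\begin{proof}
If \eqref{lmi} holds, then $U=\ell+P(e)$ satisfies $\Lg_K^{(i)}U\le\beta_i$. As in \eqref{exp}, for every $\vv>0$ and small $p$, the function $\e^{pU}$ gives ({\bf H2}$_K$) with the rates $\beta_i+\vv$. Theorem \ref{T3} yields stability.

Conversely, by Theorem \ref{T3}, each block satisfies ({\bf H2}$_K$) with some $\beta$ such that $\mu\cdot\beta<0$. The supermartingale in Lemma \ref{L-S} and Jensen's inequality show that $a_T^K(\beta)$ is bounded above in $T$. Increase all $\beta_i$ slightly, keeping \eqref{avg}. Then $a^K_T(\beta)<0$ for large $T$. Lemma \ref{L-V} gives $U$ with $\sup\Lg_K^{(i)}U<\beta_i$, where $U-\ell$ is a smooth function on a product of unit spheres. Approximate this function in $C^2$ by a polynomial $P$, so that $\beta_i-\mathcal R_i[P]>0$ there. By Putinar's theorem \cite{Pu}, a polynomial that is strictly positive on a product of unit spheres is a sum of squares modulo the polynomials $1-|e_k|^2$. This is \eqref{lmi} for large $d$.
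\end{proof}

\appendix
\section{Appendix}

{\bf Proof of \eqref{claim}.} We drop the index $k$. Let
\[
\chi(y):=\max\{-R,\min\{R,\log|y|\}\},
\]
which is bounded and Lipschitz on $\R^n$. By Lemma \ref{L-0}(i), $\log(|X_T|/|x|)$ is bounded in $L^2$, uniformly in $x$ and $\LL$. Fix $R$ so large that it differs from $\chi(X_T/|x|)$ by at most $\vv/3$ in $L^1$.

For any array $\theta=(\theta_{ij})$ with entries in $[0,T]$, define $Z_0=x$ and
\[
Z_{j+1}=Z_j+\sum_{i=1}^N\Big\{b(Z_j,i)(\theta_{i,j+1}-\theta_{ij})+\sigma(Z_j,i)\big(B^i(\theta_{i,j+1})-B^i(\theta_{ij})\big)\Big\}.
\]
Set $\Xi(x,\theta,\B):=\chi(Z_J/|x|)$.

First take the unrounded array $\theta_{ij}=O^i_{jT/J}$. By \eqref{knight}, the $Z_j$ are then the grid values of the solution of
\[
\dd \widetilde X_t=b(\widetilde X_{\underline t},\LL_t)\dd t+\sigma(\widetilde X_{\underline t},\LL_t)\dd W_t,\qquad\widetilde X_0=x,
\]
where $\underline t$ is the last grid point not after $t$. Only the state is frozen here, not the regime. Hence the usual Gronwall estimate for the Euler scheme gives
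\[
\E|Z_J-X_T|^2\le C_T|x|^2/J
\]
for every adapted switching. Fix $J$ so large that $\chi(Z_J/|x|)$ differs from $\chi(X_T/|x|)$ by at most $\vv/3$ in $L^1$.

Now let $Z'_J$ correspond to an array whose entries differ from these by at most $\eta$. By ({\bf H1}) and induction on $j$,
\[
\frac{|Z_J-Z_J'|}{|x|}\le C_J\Big(1+\sup_{t\le T}|\B(t)|\Big)^J\Big(\eta+\sup_{r,t\le T,\ |t-r|\le\eta}|\B(t)-\B(r)|\Big).
\]
The right-hand side depends only on $\B$, whose law is fixed, and it tends to zero a.s.\ as $\eta\to0$. Since $\chi$ is bounded and Lipschitz, rounding changes $\Xi$ by at most $\vv/3$ in $L^1$ for all small $\eta$, uniformly in $x$ and $\LL$. This proves \eqref{claim}.\qed

\end{document}
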